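\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\whb}{\widehat\beta}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}

\title{The Price of Monotonicity for Doubly Robust Hazard Ratio Estimation under Informative Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-group survival trial, one expects that the estimated hazard ratio cannot move against the treatment when a treated patient lives longer. Under non-informative censoring there is a consistent estimator with this monotonicity property. We ask whether one still exists when censoring depends on covariates, the setting of augmented inverse probability of censoring weighting (AIPCW). In general it does not. Two trials can both satisfy proportional hazards, conditionally independent censoring and positivity, differ only in that treated patients die later in the second, and have true hazard ratios $1/2$ and $2$, in that order. We then determine the cost of monotonicity. For every working censoring model, the minimax rate of monotone doubly robust estimation is $(nq)^{-1/2}$, where $-\log q$ is the time integral of the largest censoring hazard across covariate values. An explicit monotone, doubly robust and asymptotically normal estimator is available whenever $q>0$. Without working models, with $K$ covariate levels and positivity constant $c$, the effective sample size of monotone estimation is $nc^{2K}$. Uniform consistency is therefore lost with logarithmically many levels, although unconstrained estimation remains root-$n$.
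\end{abstract}

\section{Introduction}

The marginal hazard ratio of the Cox (1972) proportional hazards (PH) model is the usual summary of a randomized trial with a time-to-event outcome. If dropout depends on prognostic covariates, the partial likelihood estimator is biased, and inverse probability of censoring weighting (IPCW) removes the bias (Robins and Finkelstein, 2000). Building on Rotnitzky and Robins (2005), Luo and Xu (2022) augmented the counting and at-risk processes of the Cox model. Their AIPCW estimator is doubly robust (DR): it is consistent if either a failure time model or a censoring time model is correct. Later work has refined the asymptotic theory (Ying, 2023), added confounding (Luo et al., 2023) and treated win statistics (Fang and Li, 2026).

The augmented at-risk process has an awkward feature. After a patient's death it is typically negative, and the later the death, the more negative it is. Longer survival can thus count against the patient's own group. Is this a defect of one construction, or must every DR estimator of the hazard ratio share it? We call an estimator \emph{monotone} if longer survival never counts against a group.

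The closest earlier work concerns independent censoring. The Kaplan--Meier estimator is known not to be monotone in the data (Oakes, 1993; Nishikawa and Tango, 2003). For example, with a death at time 1, a dropout at time 2 and a survivor at time 4, it ends at $2/3$, and postponing the death to time 3 lowers this to $1/2$. Magirr and Burman (2019) argued that a test should not score an earlier death as the better outcome, and designed weighted log-rank tests accordingly. Coolen-Maturi and Coolen (2023) established a monotonicity property for a family of such tests.

The Kaplan--Meier example does not answer our question, because the PH model identifies the hazard ratio in many ways and only one of them needs to be monotone. Under non-informative censoring one of them is. Among the treated--control pairs whose order of failure is known (Gehan, 1965), the ratio of losses to wins is monotone and converges to the hazard ratio (Oakes, 2016). We know of no corresponding result under informative censoring, and of no minimax theory for this constraint.

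In this paper we show that monotonicity is incompatible with consistency under the standard assumptions, and we find its exact cost, in order of magnitude, when it can be had. The cost is governed by the upper envelope of the censoring hazards, which the positivity assumption does not control. Knowing which of the two working models is correct removes the cost.

Section \ref{sec:model} gives the model. Section \ref{sec:mono} presents the impossibility result and constructs a monotone AIPCW estimator. Section \ref{sec:asy} states its limiting distribution and two minimax theorems. Examples and discussion follow in Sections \ref{sec:ex} and \ref{sec:disc}, and the proofs are in the Appendix.

\subsection{Model and assumptions}\label{sec:model}

Let $T$ be the failure time, $C$ the censoring time, $A\in\{0,1\}$ the treatment indicator, $Z$ the baseline covariates and $\tau$ the end of follow-up. The data $D$ are $n$ independent copies of $(X,\Delta,A,Z)$, where $X=T\wedge C\wedge\tau$ and $\Delta=\ind(T\le C\wedge\tau)$. Put $N(t)=\ind(X\le t,\Delta=1)$ and
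\[
S^o(t|a,z)=P(T>t\mid A=a,Z=z),\qquad G^o(t|a,z)=P(C\ge t\mid A=a,Z=z).
\]
The marginal survival function of group $a$ is $S_a=1-F_a=e^{-\Lambda_a}$, and $\pi_a=P(A=a)$. The marginal PH model is
\begin{equation}\label{cox}
\Lambda_1(t)=e^{\beta}\Lambda_0(t),\qquad 0\le t\le\tau .
\end{equation}
Fix known constants $c\in(0,1)$, $\kappa\in(0,1/10]$ and $B\ge1$.

\begin{assumption}\label{a1}
Given $(A,Z)$, the times $T$ and $C$ are independent and have hazard functions on $[0,\tau]$.
\end{assumption}
\begin{assumption}\label{a2}
$G^o(\tau|a,z)>c$ and $S^o(\tau|a,z)\ge\kappa$ for all $(a,z)$.
\end{assumption}
\begin{assumption}\label{a3}
$\min(\pi_0,\pi_1)\ge\kappa$, $\Lambda_0(\tau)\ge\kappa$ and $|\beta|\le B$.
\end{assumption}

Let $\cP$ be the set of laws satisfying \eqref{cox} and Assumptions \ref{a1}--\ref{a3}. We call a pair $(a,z)$ a \emph{cell}. \emph{Working models} are positive, absolutely continuous conditional survival functions $S$ and $G$ with $G(\tau|a,z)>c$ in every cell. A DR estimator must perform well on
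\[
\cP(S,G)=\{P\in\cP:\ S^o=S\ \text{ or }\ G^o=G\}.
\]
The symbol $\lesssim$ hides constants that depend only on $c$, $\kappa$ and $B$.

\section{Monotone doubly robust estimation}\label{sec:mono}

\subsection{Monotonicity and a reversal}

An outcome $(x',d')$ is \emph{at least as good as} $(x,d)$ if $x'\ge x$ and $d'\le d$. Write $D\preceq D'$ if the two data sets have the same $(A_i,Z_i)$, each treated outcome is at least as good in $D'$ as in $D$, and each control outcome is at least as good in $D$ as in $D'$. An estimator is \emph{monotone} if
\[
D\preceq D'\quad\Longrightarrow\quad \whb(D')\le\whb(D).
\]
Our estimators satisfy this for all data sets. Our lower bounds use it only for pairs in which all records of dropout before $\tau$ are identical. They therefore also apply to the weaker requirement that concerns changes in the failure times alone.

\begin{theorem}\label{thm:rev}
For any $\beta<\beta'$ there are two laws with the following properties.
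\begin{enumerate}
\item[(a)] In both, $A$ is independent of $Z$, the marginal hazards are constant on $[0,\tau]$, and Assumptions \ref{a1}--\ref{a3} hold for suitable constants. The log hazard ratios are $\beta$ and $\beta'$.
\item[(b)] Samples $D$ and $D'$ from the two laws can be coupled so that every treated patient who dies in $D$ either lives at least twice as long in $D'$ or survives follow-up, and all other records are identical.
\end{enumerate}
Hence no monotone estimator is consistent under both laws.
\end{theorem}

Thus a treatment that halves the hazard can become one that doubles it when the only change in the data is that treated patients live longer. No model is misspecified in either trial, so every consistent method reports the reversal with probability tending to one.

\subsection{The augmented at-risk process}

We suppress $(A,Z)$ in the working models and define
\begin{equation}\label{Gamma}
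R(t)=\frac{1-N(t)}{S(t\wedge X)},\qquad
\Gamma(t)=S(t)\Big\{1+\int_{(0,t]}\frac{dR(u)}{G(u)}\Big\}.
\end{equation}
For $t\ne X$, integration by parts gives $\Gamma(t)=\ind(X\ge t)/G(t)+S(t)\int_0^t (SG)^{-1}dM_c$, where $M_c$ is the working censoring martingale. This is the augmented at-risk process of Luo and Xu (2022). The advantage of \eqref{Gamma} is that $R(t)$ is visibly nondecreasing in the outcome. It also makes sense for step functions, with $S$ right-continuous and $G$ left-continuous.

Since $dR(u)=\ind(C\ge u)\,d\{\ind(T>u)/S(u)\}$, conditional independence gives
\begin{equation}\label{dr}
E\{\Gamma(t)\mid A,Z\}=S(t)\Big\{1+\int_{(0,t]}\frac{G^o}{G}\,d\Big(\frac{S^o}{S}\Big)\Big\},
\end{equation}
whether or not the distributions have jumps. The right side equals $S^o(t)$ if $S=S^o$ or $G=G^o$, which is the familiar double robustness.

Although $\Gamma(t)$ is not monotone in the outcome, suitable time averages of it are.

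\begin{lemma}\label{lem:order}
Let $S$ and $G$ be positive survival functions, possibly with jumps. Let $\nu$ be a probability measure on $(0,\tau]$ whose tail $W(t)=\nu[t,\tau]$ is positive and has $W/G$ nonincreasing. Then $\int h\Gamma\,d\nu$ is nondecreasing in the outcome for every bounded nonincreasing $h\ge0$.
\end{lemma}

Model \eqref{cox} restricts only the marginal curves, so we use one $\nu$ for all cells. Let $\lambda_c(t|a,z)$ be the hazard of $G$, and define
\begin{equation}\label{q}
\bar\lambda_c(t)=\sup_{a,z}\lambda_c(t|a,z),\qquad
W(t)=\exp\Big\{-\int_0^t\bar\lambda_c(u)\,du\Big\},\qquad q=W(\tau).
\end{equation}
With uncountably many cells, $\bar\lambda_c$ means the essential supremum of this family of functions of $t$, which equals the supremum of a countable subfamily. When $q>0$, let $\nu$ have tail $W$, so that it has an atom of size $q$ at $\tau$. Lemma \ref{lem:order} then applies in every cell. Weights that decay with the censoring distribution go back to Gehan (1965) and Pepe and Fleming (1989).

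\subsection{The monotone AIPCW estimator}

Model \eqref{cox} can be written as
\[
S_0^{\,1+e^\beta}=S_1^{\,1+e^{-\beta}}.
\]
In this form the two groups are separated and both powers are convex. A convex function is the supremum of its tangents, and Lemma \ref{lem:order} applies to each tangent. For $p>1$ we therefore define
\begin{equation}\label{Phi}
\Phi_p(f)=\sup_h\int\{h^p+p\,h^{p-1}(f-h)\}\,d\nu,
\end{equation}
where $h$ ranges over the nonincreasing functions from $(0,\tau]$ to $[\kappa,1]$.

\medskip\noindent\textbf{Algorithm 1} (monotone AIPCW estimation of $\beta$).
\begin{enumerate}
\item Compute $\nu$ from \eqref{q}. In group $a$, of size $n_a$, compute $\bar\Gamma_a=n_a^{-1}\sum_{i:A_i=a}\Gamma_i$.
\item For $b\in\mathcal B=[-B-1,B+1]$, compute $\Psi(b)=\Phi_{1+e^b}(\bar\Gamma_0)-\Phi_{1+e^{-b}}(\bar\Gamma_1)$.
\item Return $\whb=\sup\{b\in\mathcal B:\Psi(b)\ge0\}$, with $\sup\emptyset=-B-1$.
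\end{enumerate}
If a group is empty, all our estimators are set to $0$. On a time grid, the maximizer in \eqref{Phi} is the same for every $p$: it is the weighted decreasing isotonic regression of $f$, truncated to $[\kappa,1]$ (Robertson et al., 1988, Chapter 1). The computation thus consists of two isotonic regressions and a one-dimensional search.

\section{Asymptotic properties}\label{sec:asy}

\begin{theorem}\label{thm:an}
Fix working models $S$ and $G$ with $q>0$, and let $\whb$ be given by Algorithm 1.
\begin{enumerate}
\item[(a)] $\whb$ is monotone for every $n$.
\item[(b)] Under any $P\in\cP(S,G)$, we have $\sqrt n(\whb-\beta)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1)$, where
\[
\psi=\Big(\int\Lambda_0S_0S_1\,d\nu\Big)^{-1}
\int\Big\{\frac{1-A}{\pi_0}S_1(\Gamma-S_0)-\frac{A}{\pi_1}e^{-\beta}S_0(\Gamma-S_1)\Big\}\,d\nu
\]
is bounded and has mean zero.
\item[(c)] Keep $\nu$ fixed, and replace $\Gamma$ by a cross-fitted version $\wh\Gamma$ with a fixed number of folds. Part (b) remains true if, for each fold and with expectations taken over a new observation,
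\[
\int E(\wh\Gamma-\Gamma)^2d\nu=o_p(1),\qquad
\max_a\int|E(\wh\Gamma\mid A=a)-S_a|\,d\nu=o_p(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

By \eqref{dr}, the last condition is the usual requirement on the cross integral of the two nuisance errors (Ying, 2023; Luo et al., 2023). Part (a) holds the working models fixed. Theorem \ref{thm:K} below covers procedures that learn everything from the data.

When $q$ is small, the estimator gives little weight to late follow-up. The next theorem shows that this loss is unavoidable, for each individual censoring model. Define
\[
\mathcal R_n(G)=\sup_S\ \inf_{\whb\ \mathrm{monotone}}\ \sup_{P\in\cP(S,G)}E_P|\whb-\beta|,
\]
where the estimator may use both working models.

\begin{theorem}\label{thm:dr}
Let $G$ be any working censoring model, with $q$ as in \eqref{q}. If $q>0$, then $\mathcal R_n(G)\lesssim(nq)^{-1/2}$ for all $n$, and
\[
\liminf_{n\to\infty}\sqrt{nq}\;\mathcal R_n(G)\ge 1/24 .
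\]
If $q=0$, then $\sqrt n\,\mathcal R_n(G)\to\infty$.
\end{theorem}

The factor $q^{-1/2}$ arises only when monotonicity and double robustness are required together. To see this, estimate $S_a(\tau)$ by a group average $\wh s_a$, truncate it to $[\kappa,\exp(-\kappa e^{-B})]$, and take $\log(\log\wh s_1/\log\wh s_0)$. The risk is $\lesssim n^{-1/2}$, whatever the value of $q$, in each of three cases:
\begin{itemize}
\item averaging $\Gamma(\tau)$, which is DR but in general not monotone;
\item averaging $\ind(X=\tau,\Delta=0)/G(\tau)$, which is monotone, provided that $G=G^o$;
\item averaging $S(\tau)R(\tau)$, which is monotone, provided that $S=S^o$.
\end{itemize}

We now drop the working models. Let $\cP_K$ consist of the laws in $\cP$ with $Z\in\{1,\dots,K\}$, where $K$ may depend on $n$.

\begin{theorem}\label{thm:K}
Fix $\alpha>0$. There are constants $c_1=c_1(c)>0$ and $c_2=c_2(c,\alpha)>0$ such that the following hold for large $n$.
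\begin{enumerate}
\item[(a)] Suppose $nc^{2K}\ge n^{\alpha}$. Some monotone estimator has error $O_p\{(nc^{2K})^{-1/2}\}$ uniformly over $\cP_K$, and every monotone estimator satisfies
\[
\sup_{P\in\cP_K}P\{|\whb-\beta|\ge c_1(nc^{2K})^{-1/2}\}\ge1/4 .
\]
\item[(b)] Suppose $nc^{2K}\le n^{-\alpha}$. Every monotone estimator satisfies $\sup_{P\in\cP_K}P(|\whb-\beta|\ge c_2)\ge1/4$.
\item[(c)] If $K\le n^{1/3}$, some unconstrained estimator has error $O_p(n^{-1/2})$ uniformly over $\cP_K$.
\end{enumerate}
\end{theorem}

Uniformly consistent monotone estimation thus has a sharp threshold at $K\sim\log n/\{2\log(1/c)\}$. All the lower bounds already hold for trials with $1{:}1$ randomization.

\section{Examples}\label{sec:ex}

\paragraph{Constant hazards.}
Take $\beta=0$, $\pi_1=1/2$, no covariates, and correctly specified constant hazards $\lambda$ for failure and $\lambda_c$ for censoring. At a treated death at time $x$, the influence function of Luo and Xu (2022) is a positive multiple of
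\[
e^{\lambda_cx}-\lambda\int_0^xe^{\lambda_cu}du,
\]
which has derivative $(\lambda_c-\lambda)e^{\lambda_cx}$. If censoring is more frequent than failure, then to first order every postponement of an observed treated death within follow-up raises their estimate. Here $q=G(\tau)>c$, and Algorithm 1 removes the anomaly at no cost in rate.

\paragraph{Structured censoring.}
If $G$ follows a Cox model, its hazards never cross, and $q=\inf_{a,z}G(\tau|a,z)\ge c$. Monotonicity then costs at most a constant factor in minimax risk, in any covariate dimension. If the censoring hazards are bounded by $\bar\lambda$, then $q\ge e^{-\bar\lambda\tau}$.

\paragraph{Staggered dropout.}
Suppose each of the $2K$ cells retains a fraction $g>c$ of its patients and loses the rest during a period of its own. Then $q=g^{2K}$. With ten levels and $g=0.7$, no inverse probability weight exceeds $1.43$, yet $q\approx0.0008$.

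This example shows the mechanism behind the lower bounds. Postponing observed deaths past the dropout period of their cell multiplies their weight by $1/g$. The resulting surplus of deaths would violate \eqref{cox}, but it can be offset by postponing as many deaths in the next cell. Those deaths are magnified in turn. After $2K$ steps, a statistically invisible perturbation is large enough to change the hazard ratio.

\section{Discussion}\label{sec:disc}

Positivity bounds $\sup_{a,z}\int\lambda_c$, and this suffices for DR estimation of the hazard ratio. Monotone DR estimation depends instead on $\int\sup_{a,z}\lambda_c$. The two agree for a Cox censoring model, but can be far apart for the flexible censoring models that motivate the use of machine learning. Since $q$ can be computed from a fitted censoring model, it could be reported alongside the largest weight.

The lower bounds are worst-case statements. They use failure times concentrated in short intervals, and the censoring hazards in Theorem \ref{thm:rev} are unbounded, as Theorem \ref{thm:an} shows they must be. The estimator behind Theorem \ref{thm:K}(a) optimizes over data sets, and we do not claim an efficient algorithm for it. We have not determined the smallest asymptotic variance of a monotone estimator, or the rate in the boundary case $nc^{2K}=n^{o(1)}$, and we have not studied Algorithm 1 by simulation.

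\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:mono}}

\subsubsection*{Proof of Theorem \ref{thm:rev}}

Choose $\lambda$ with $\lambda e^{\beta'}\tau=1/4$. Let $F$ and $F'$ be the exponential distributions with rates $\lambda e^\beta$ and $\lambda e^{\beta'}$. For $k\ge1$ put
\[
I_k=(2^{-k}\tau,2^{1-k}\tau],\qquad m_k=F(I_k),\qquad m_k'=F'(I_k),\qquad g_k=m_{k+2}/m_k'.
\]
On $[0,\tau]$ each density lies between $e^{-1/4}$ times its rate and its rate, so $e^{\beta-\beta'}/6\le g_k\le1/3$. Let $P(Z=k)=2m'_k$ for $k\ge1$, and $P(Z=0)=p_0=1-2F'(\tau)\ge1/2$. Let $A$ be an independent fair coin. In both trials, controls are uncensored and have hazard $\lambda$.

For treated patients, $T$ and $C$ are independent given $Z$, and exceed $\tau$ except as follows. For $Z=k\ge1$,
\[
\begin{array}{lll}
\text{first trial:}&P(T\in I_{k+2})=g_k/2,&P(C\in I_{k+1})=(1-g_k)/(1-g_k/2),\\[2pt]
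\text{second trial:}&P(T\in I_k)=1/2,&P(C\in I_{k+1})=1-g_k .
\end{array}
\]
For $Z=0$, in the first trial only, $P(T\in I_1\cup I_2)=(m_1+m_2)/p_0\le1/2$. Within the stated sets $C$ is uniform, and $T$ follows the restriction of $F$ in the first trial and of $F'$ in the second.

Summing over $Z$, the treated failure distributions on $[0,\tau]$ are $F$ and $F'$. In every cell, $S^o(\tau)\ge1/2$ and $G^o(\tau)\ge e^{\beta-\beta'}/12$. This proves (a).

In both trials, a treated patient with $Z=k\ge1$ is seen to die with probability $g_k/2$, drops out at a uniform time in $I_{k+1}$ with probability $1-g_k$, and otherwise survives. Only the time of death differs: it lies in $I_{k+2}$ in the first trial and in $I_k$ in the second. For $Z=0$, the deaths of the first trial become survivors. This gives the coupling in (b). Under it, a monotone estimator has $\whb(D')\le\whb(D)$, while a consistent one has $\whb(D')-\whb(D)\to\beta'-\beta>0$ in probability. \qed

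\subsubsection*{Proof of Lemma \ref{lem:order}}

Let $R'$ and $\Gamma'$ belong to the better of two outcomes. Then $w=R'-R\ge0$ and $w(0)=0$. By Fubini's theorem,
\[
\int h(\Gamma'-\Gamma)\,d\nu=\int_{(0,\tau]}k\,dw,\qquad
k(u)=\frac{W(u)}{G(u)}\cdot\frac1{W(u)}\int_{[u,\tau]}hS\,d\nu .
\]
The second factor of $k$ is the average of a nonincreasing function over $[u,\tau]$, so it is nonincreasing in $u$. Hence $k$ is nonnegative and nonincreasing. Each nonempty level set $\{k>y\}$ is an interval $(0,u]$ or $(0,u)$, whose $dw$-measure is $w(u)\ge0$ or $w(u-)\ge0$. Integrating over $y>0$ gives $\int k\,dw\ge0$. \qed

\section{Proofs for the monotone AIPCW estimator}

Let $\Gamma^w(t)=1-N(t)/G(X)$ be the IPCW process, which is \eqref{Gamma} with $S\equiv1$. Direct calculation gives
\[
\Gamma(t)-\Gamma^w(t)=-\{1-S(t)\}+S(t)\int_0^{t\wedge X}\frac{d(1/S)}{G}+\frac{N(t)}{G(X)}\Big\{1-\frac{S(t)}{S(X)}\Big\}.
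\]
The last two terms each lie between $0$ and $\{1-S(t)\}/c$. Therefore
\begin{equation}\label{bounds}
|1-\Gamma^w(t)|\le N(t)/c,\qquad|\Gamma(t)-\Gamma^w(t)|\le2\{1-S(t)\}/c .
\end{equation}

Write $\|\cdot\|_r$ for the $L^r(\nu)$ norm and $\|\cdot\|_{\mathcal B}$ for the supremum over $\mathcal B$. For $1<p\le1+e^{B+1}$,
\begin{gather}
|\Phi_p(f)-\Phi_p(\wt f)|\le p\|f-\wt f\|_1,\label{lip}\\
0\le\Phi_p(f)-\int S_a^p\,d\nu-p\int S_a^{p-1}(f-S_a)\,d\nu\lesssim\|f-S_a\|_2^2.\label{quad}
\end{gather}
Inequality \eqref{lip} is immediate, and the left side of \eqref{quad} follows by taking $h=S_a$. For the right side, extend $x^p$ from $[\kappa,1]$ to $\mathbb R$ by its tangents at the endpoints. The extension $\phi$ is convex with a Lipschitz derivative. The integrand in \eqref{Phi} is at most $\phi(f)$, and we expand $\phi$ at $S_a$.

In particular, the population version of $\Psi$ is $\Psi^o(b)=\int(S_0^{1+e^b}-S_1^{1+e^{-b}})\,d\nu$. It vanishes at $\beta$. With $\cI=\int\Lambda_0\,d\nu\ge\kappa q$, we have on $\mathcal B$
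\[
-\partial_b\Psi^o(b)=\int\big(e^b\Lambda_0S_0^{1+e^b}+e^{-b}\Lambda_1S_1^{1+e^{-b}}\big)\,d\nu\gtrsim\cI .
\]
Consequently, Step 3 of Algorithm 1 applied to any function $\wt\Psi$ returns a value $\wt\beta$ with
\begin{equation}\label{root}
|\wt\beta-\beta|\lesssim\|\wt\Psi-\Psi^o\|_{\mathcal B}/\cI .
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:an}}

(a) The function $h^{p-1}$ is nonincreasing. By Lemma \ref{lem:order}, $\Phi_p(\bar\Gamma_a)$ is a supremum of quantities that are nondecreasing in each outcome of group $a$. Passing from $D$ to $D'\succeq D$ therefore cannot increase $\Psi(b)$ for any $b$, and so cannot increase $\whb$.

(b) By \eqref{dr} and \eqref{bounds}, $\|\bar\Gamma_a-S_a\|_2=O_p(n^{-1/2})$. Then \eqref{lip} and \eqref{root} give $\whb-\beta=O_p(n^{-1/2})$. Since $\Psi$ is continuous and $\beta$ is interior to $\mathcal B$, we have $\Psi(\whb)=0$ with probability tending to one. Applying \eqref{quad} at $b=\whb$ and expanding in $b$ gives
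\begin{align*}
0={}&-(1+e^\beta)(\whb-\beta)\int\Lambda_0S_0S_1\,d\nu+(1+e^\beta)\int S_1(\bar\Gamma_0-S_0)\,d\nu\\
&-(1+e^{-\beta})\int S_0(\bar\Gamma_1-S_1)\,d\nu+O_p(n^{-1}).
\end{align*}
The result follows because $n_a/n\to\pi_a$.

(c) Condition on the training data of a fold and on the group labels. By the first condition, the centered group average of $\wh\Gamma-\Gamma$ over that fold is $o_p(n^{-1/2})$ in $L^2(\nu)$. By the second, its mean is $o_p(n^{-1/2})$ in $L^1(\nu)$. By \eqref{lip}, $\Psi$ changes uniformly by $o_p(n^{-1/2})$, and the argument for (b) applies with this additional remainder. \qed

\subsubsection*{Proof of the upper bound in Theorem \ref{thm:dr}}

A wrong $S$ can add variance at early times, so we modify $\Psi$. Let $\Psi^w$ be $\Psi$ computed from $\Gamma^w$, let $\epsilon=(nq)^{-1/2}$, and put
\[
\wh\cI=\sum_a\frac1{n_a}\sum_{i:A_i=a}\int\{1-S(t|a,Z_i)\}\,d\nu(t),\qquad
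\wt\Psi=\operatorname{median}\{\Psi-\epsilon\wh\cI,\ \Psi^w,\ \Psi+\epsilon\wh\cI\}.
\]
The quantity $\wh\cI$ does not involve the outcomes, and a median is nondecreasing in its arguments. Hence the estimator obtained from $\wt\Psi$ is monotone.

Condition on group labels with $\min_an_a\ge\kappa n/2$; the complement has probability $\lesssim1/n$. By \eqref{root} it suffices to show $E\|\wt\Psi-\Psi^o\|_{\mathcal B}\lesssim\epsilon\cI$. Note that $\int F_a\,d\nu\lesssim\cI$ and $(\cI/n)^{1/2}\lesssim\epsilon\cI$.

If $S=S^o$, then $E\wh\cI\lesssim\cI$, and \eqref{bounds} gives $\operatorname{var}\{\Gamma(t)\mid A=a\}\lesssim F_a(t)$. By \eqref{lip},
\[
E\|\wt\Psi-\Psi^o\|_{\mathcal B}\le E\|\Psi-\Psi^o\|_{\mathcal B}+\epsilon E\wh\cI\lesssim\epsilon\cI .
\]

If $G=G^o$, the same variance argument gives $E\|\Psi^w-\Psi^o\|_{\mathcal B}\lesssim\epsilon\cI$. Let $V=\|\Psi-\Psi^w\|_{\mathcal B}$. Given all $(A_i,Z_i)$, the differences $\Gamma_i-\Gamma_i^w$ are independent and centered. By \eqref{bounds} and \eqref{lip}, the conditional mean of $V^2$ is $\lesssim\wh\cI/n$. If $\wh\cI=0$ then $V=0$. Otherwise
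\[
\|\wt\Psi-\Psi^w\|_{\mathcal B}\le(V-\epsilon\wh\cI)_+\le V^2/(4\epsilon\wh\cI),
\]
which has mean $\lesssim1/(n\epsilon)=\epsilon q\lesssim\epsilon\cI$. \qed

\section{Proofs of the lower bounds}

Fix a working censoring model $G$. A \emph{chain} consists of disjoint nondegenerate intervals $I_j=[u_j,v_j]\subset[0,\tau]$, $0\le j\le J$, in increasing order, and cells $(a_j,z_j)$, $1\le j\le J$. Cells may repeat. Put
\[
g_j=G(u_j|a_j,z_j)/G(v_{j-1}|a_j,z_j).
\]
Let $(p_z)$ be a positive probability vector on $\{z_1,\dots,z_J\}$. Given $\delta\in(0,1/2)$ and $\eta_j\in(0,1/4]$, define backwards from $j=J$
\begin{equation}\label{rec}
y_J=\delta/4,\qquad x_j=\frac{g_jy_j}{(1-\eta_j)^3},\qquad y_{j-1}=\frac{x_j}{1-\delta}.
\end{equation}
Finally let
\[
s_j=\sum_{i=1}^{(j+1)\wedge J}(x_i+y_i),\qquad \wt q=\prod_{j=1}^J\frac{g_j}{(1-\delta)(1-\eta_j)^3},
\]
so that $x_1\le\delta\wt q/4$.

\begin{lemma}\label{lem:chain}
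Suppose that $\wt q\le2$ and $n\delta^2\wt q\le1/2$, and that for every $j$,
\[
s_j\le p_{z_j}\eta_j,\qquad G(\tau|a_j,z_j)\ge c+\eta_j .
\]
Then there are $P,P'\in\cP$ with $Z\sim(p_z)$ such that $P'$ has censoring function $G$, and every monotone estimator errs by at least $\delta/3$ with probability at least $1/4$ under one of them.
\end{lemma}

\begin{proof}
Throughout, $A$ is a fair coin independent of $Z$. We construct $P'$, a law $Q$ whose data are less favourable to treatment than those of $P'$, and a law $P$ close to $Q$ whose hazard ratio is smaller than that of $P'$.

\emph{Step 1: early and late failures.} Let $\xi_j$ be $0$ before $I_j$, $1$ after it, and linear on it. Define
\[
H_a^-=\sum_{j:a_j=a}x_j\xi_{j-1},\qquad H_a^+=\sum_{j:a_j=a}y_j\xi_j .
\]
With sums over those $j$ for which $(a_j,z_j)=(a,z)$, let
\[
U^-_{az}(t)=1-\frac1{p_z}\sum_jx_j\int_0^te^{-H_a^-}d\xi_{j-1},\qquad
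U^+_{az}(t)=1-\frac1{p_z}\sum_jy_j\int_0^te^{-H_a^+}d\xi_j .
\]
These functions are nonincreasing, and $\sum_zp_zU_{az}^\pm=e^{-H_a^\pm}$. The condition on $s_j$ gives
\begin{equation}\label{near1}
U^\pm_{a_jz_j}\ge1-\eta_j\quad\text{and}\quad e^{-H^\pm_{a_j}}\ge1-\eta_j\quad\text{on }[0,v_j].
\end{equation}
If $j$ is the last index using its cell, the first bound holds on all of $[0,\tau]$.

\emph{Step 2: the failure distributions.} Put
\[
L=\frac{x_1}{\delta}\xi_0+\sum_{j=1}^{J-1}y_j\xi_j+\frac14\xi_J,\qquad V_0=L-H_0^-,\qquad V_1=(1+\delta)L-H_1^+ .
\]
By \eqref{rec}, $V_0$ and $V_1$ are nondecreasing, and
\begin{equation}\label{balance}
\sum_a(H_a^+-H_a^-)=\delta L-2x_1\xi_0 .
\end{equation}
Define conditional survival functions as follows:
\[
\begin{array}{c|cc}
&a=0&a=1\\\hline
P'&U^-_{0z}e^{-V_0}&U^+_{1z}e^{-V_1}\\
Q&U^+_{0z}e^{-V_0}&U^-_{1z}e^{-V_1}\\
P&U^+_{0z}e^{-V_0}&U^-_{1z}e^{-V_1+2x_1\xi_0}
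\end{array}
\]
The last entry is nonincreasing because the coefficient of $\xi_0$ in $V_1-2x_1\xi_0$ is $(1-\delta)x_1/\delta$.

Under $P'$ the marginal cumulative hazards are $L$ and $(1+\delta)L$, so $\beta(P')=\log(1+\delta)$. Under $P$ they are equal by \eqref{balance}, so $\beta(P)=0$. In both cases $\Lambda_0(\tau)\ge V_0(\tau)\ge1/4$. Also $L(\tau)\le\wt q/4+s_J+1/4\le1$, so every entry of the table is at least $\frac34e^{-3/2}>\kappa$.

\emph{Step 3: the censoring distributions.} Give $P'$ the censoring function $G$. In a given cell, let $S'$ and $S^Q$ be the survival functions under $P'$ and $Q$, and let $r=S'/S^Q$. Give both $Q$ and $P$ the censoring function
\[
\wt G(t)=1+\int_0^tr\,dG .
\]
In an unused cell, $\wt G=G$. Otherwise $r\le1/(1-\eta_j)$ for the last $j$ using the cell, and
\[
\wt G(\tau)\ge1-\frac{1-c-\eta_j}{1-\eta_j}=\frac{c}{1-\eta_j}>c .
\]
Thus $P,P'\in\cP$. Moreover,
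\begin{equation}\label{couple}
S^Q\,d\wt G=S'\,dG,\qquad (S'G-S^Q\wt G)(t)=S^Q(t)\int_0^tG\,dr .
\end{equation}

\emph{Step 4: the coupling.} In a treated cell, $r=U^+/U^-$ and $dr=dU^+/U^--U^+dU^-/(U^-)^2$. By \eqref{near1}, each $j$ using the cell contributes to $dr$ a positive measure on $I_{j-1}$ of mass at least $(1-\eta_j)^2x_j/p_z$. It also contributes a negative measure on $I_j$ of mass at most $y_j/\{(1-\eta_j)p_z\}$. Now $G\ge G(v_{j-1})$ on $I_{j-1}$ and $G\le G(u_j)$ on $I_j$, while \eqref{rec} says that
\[
G(v_{j-1})(1-\eta_j)^3x_j=G(u_j)y_j .
\]
So each $j$ contributes a nonnegative amount to $\int_0^tG\,dr$, for every $t$.

In a control cell, $r=U^-/U^+$. The contribution of $j$ is negative on $I_{j-1}$, of mass at least $(1-\eta_j)x_j/p_z$, and positive on $I_j$, of mass at most $y_j/\{(1-\eta_j)^2p_z\}$. The same identity gives $\int_0^tG\,dr\le0$.

By the first part of \eqref{couple}, the observed laws under $Q$ and $P'$ agree on dropouts before $\tau$. The remaining outcomes, deaths and survival to $\tau$, are totally ordered. By the second part, they are stochastically better under $P'$ in treated cells and worse in control cells. Quantile coupling within cells gives $D\sim Q^n$ and $D'\sim(P')^n$ with $D\preceq D'$ and identical dropout records.

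\emph{Step 5: testing.} The laws $Q$ and $P$ differ only in the treated failure hazards $\lambda^Q$ and $\lambda^P$ on $I_0$. The Kullback--Leibler divergence of the observed laws is
\[
E_Q\int_0^X\Big(\lambda^Q\log\frac{\lambda^Q}{\lambda^P}-\lambda^Q+\lambda^P\Big)dt
\le E\int_{I_0}\frac{(\lambda^Q-\lambda^P)^2}{\lambda^P}dt
\le\frac12\cdot\frac{(2x_1)^2}{(1-\delta)x_1/\delta}\le\delta^2\wt q .
\]
By Pinsker's inequality, $Q^n$ and $P^n$ are within total variation distance $1/2$. Put $b=\frac12\log(1+\delta)\ge\delta/3$. For monotone $\whb$,
\[
P'(\whb>b)\le Q(\whb>b)\le P(\whb>b)+1/2 .
\]
Hence $P(\whb>b)\ge1/4$ or $P'(\whb\le b)\ge1/4$.
\end{proof}

\subsubsection*{Proof of the lower bound in Theorem \ref{thm:dr}}

Fix $q'>q$. By monotone convergence, there are finitely many cells whose censoring hazards $\lambda_k$ satisfy $\int_0^\tau\max_k\lambda_k>\log(1/q')$. Averages over dyadic partitions converge in $L^1$. So for a fine enough partition of $[0,\tau]$ into intervals $E_1,\dots,E_J$, we have $\sum_j\max_k\int_{E_j}\lambda_k>\log(1/q')$. Choose the maximizing cell for each $E_j$, and place sufficiently short intervals $I_0,\dots,I_J$ at the partition points. This gives a chain with $\prod_jg_j\le q'$.

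Take $(p_z)$ uniform. Take $\eta_j=\eta\le1/4$ so small that $(1-\eta)^{-4J}\le2$ and $G(\tau|a_j,z_j)\ge c+\eta$ for all $j$. Let $\delta=(4nq')^{-1/2}$. For large $n$ we have $\delta\le\eta$, hence $\wt q\le2\min(1,q')$. Also $s_J=O(\delta)$. Thus Lemma \ref{lem:chain} applies for large $n$.

Let $S$ be the conditional survival function of $P$, extended arbitrarily to the other covariate values. Then $P$ and $P'$ both lie in $\cP(S,G)$, so $\mathcal R_n(G)\ge\delta/12=(nq')^{-1/2}/24$. Let $n\to\infty$ and then $q'\downarrow q$. \qed

\subsubsection*{Proof of the lower bounds in Theorem \ref{thm:K}}

Let $J=2K$, and use each cell once, in the order $(0,1),(1,1),\dots,(0,K),(1,K)$. Put $\gamma=c^{1/4}$, and choose $\eta\le1/4$, depending only on $c$, with $(c+\eta)/(1-\eta)^4\le\gamma^2$. Let $\eta_j=\eta\gamma^{J-j}$ and $p_z\propto\gamma^{2(K-z)}$, so that $p_{z_j}\ge(1-\gamma^2)\gamma^{J-j}$. Fix any intervals $I_0,\dots,I_J$ as above. Let $G(\cdot|a_j,z_j)$ fall linearly from $1$ to $g_j=c+\eta_j$ between $I_{j-1}$ and $I_j$, and be constant elsewhere.

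If $\delta\le\eta$, then $x_j\le y_{j-1}\le\gamma^2y_j$. So $s_j$ is at most $\delta\gamma^{2(J-j)}$ times a constant depending on $c$. Hence $s_j\le p_{z_j}\eta_j$ for all $j$ whenever $\delta\le\delta_0$, for some $\delta_0=\delta_0(c)\le\eta$. Since $\sum_j\eta_j\le\eta/(1-\gamma)$, there is $c_0=c_0(c)$ with
\[
\wt q\le\min\big[1,\ c_0\{c/(1-\delta)\}^{2K}\big].
\]
It remains to arrange $n\delta^2\wt q\le1/2$.

In case (a), take $\delta=(4c_0nc^{2K})^{-1/2}$. Then $K=O(\log n)$ and $K\delta\to0$, so eventually $\delta\le\delta_0$ and $(1-\delta)^{-2K}\le2$.

In case (b), take a fixed $\delta\le\delta_0$ with $c/(1-\delta)\le c^{1/(1+\alpha)}$ and $c_0\delta^2\le1/2$. Then $n\wt q\le c_0$.

In both cases Lemma \ref{lem:chain} gives the claim. \qed

\section{Proof of the upper bounds in Theorem \ref{thm:K}}

In this section $q=c^{2K}$, $\epsilon=(nq)^{-1/2}$, $\rho=\epsilon q=(q/n)^{1/2}$ and $\theta=e^\beta$. Write $S_{az}=1-F_{az}$ for $S^o(\cdot|a,z)$. All probability bounds are uniform over $\cP_K$.

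\emph{Step 1: the estimator.} Call a cell \emph{large} if its size $n_{az}$ is at least $m=\log^4n$. Let $\wh S_{az}=1-\wh F_{az}$ be its Kaplan--Meier estimator, and put
\[
\wh F_a=\sum_{z:\,(a,z)\text{ large}}\frac{n_{az}}{n_a}\wh F_{az},\qquad
\wh\Lambda_a=\ell(\wh F_a),\qquad\ell(x)=\int_0^x\frac{ds}{(1-s)\vee\kappa}.
\]
The function $\ell$ is convex with slope in $[1,1/\kappa]$, and $\ell(F_a)=\Lambda_a$. Define
\[
\underline\theta(D)=\inf_{0<t\le\tau}\frac{\wh\Lambda_1(t)+\rho}{\wh\Lambda_0(t)},\qquad
\wh\theta(D)=\sup_{D'\succeq D}\underline\theta(D'),
\]
where a zero denominator gives $+\infty$. Let $\whb$ be $\log\wh\theta$ truncated to $[-B,B]$. It is monotone because $\preceq$ is transitive. It is measurable because it depends on the times only through the ordering of $X_1,\dots,X_n,\tau$.

\emph{Step 2: a maximal inequality.} Let $V_i$ be independent centered continuous processes that start at $0$ and have total variations $v_i$. We use the standard bound
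\begin{equation}\label{max}
E\sup_t\Big|\sum_iV_i(t)\Big|\lesssim\Big(\sum_iEv_i^2\Big)^{1/2}.
\end{equation}
To verify it, symmetrize with Gaussian multipliers and condition on the $V_i$. Let $v_i(t)$ be the variation up to time $t$. An increment over $[s,t]$ then has variance at most $\sum_iv_i\{v_i(t)-v_i(s)\}$. The Sudakov--Fernique comparison with Brownian motion run to time $\sum_iv_i^2$ gives \eqref{max}.

Assume $K\le n^{1/3}$, and condition on group labels with $\min_an_a\ge\kappa n/2$. Let $\mathcal E$ be the event that every large cell contains an outcome $(\tau,0)$. Its complement has probability at most $2K(1-\kappa c)^m\to0$.

On $\mathcal E$, the martingale representation of the Kaplan--Meier estimator (Fleming and Harrington, 1991, Section 3.2) gives $\wh F_{az}-F_{az}=S_{az}\mathcal M_{az}$ in each large cell. Given the covariates, the $\mathcal M_{az}$ are independent mean-zero martingales with
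\[
E\mathcal M_{az}(t)^2=E\int_0^t\frac{\wh S_{az}(u-)^2}{S_{az}(u)^2}\,\frac{\ind\{Y_{az}(u)>0\}}{Y_{az}(u)}\,\frac{dF_{az}(u)}{S_{az}(u)}\lesssim\frac{F_{az}(t)}{n_{az}} .
\]
Here $Y_{az}$ is the number at risk, a binomial variable with success probability at least $\kappa c$. On $\mathcal E$, the error $\wh F_a-F_a$ differs by $O(Km/n)$ from
\[
\zeta_a(t)=\sum_{z:\,(a,z)\text{ large}}\frac{n_{az}}{n_a}\Big\{\int_0^tS_{az}\,d\mathcal M_{az}+\int_0^t\mathcal M_{az}\,dS_{az}\Big\}
+\frac1{n_a}\sum_{i:A_i=a}\{F_{aZ_i}(t)-F_a(t)\}.
\]
Apply Doob's inequality to the sum of the first integrals. The second integral has variation at most $\sup_{s\le t}|\mathcal M_{az}(s)|$ on $[0,t]$, so \eqref{max} and Doob's inequality apply to the sum of these. Apply \eqref{max} to the last sum. Averaging over the covariates, we obtain
\begin{equation}\label{local}
E\sup_{s\le t}|\zeta_a(s)|\lesssim\{F_a(t)/n\}^{1/2}.
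\end{equation}
Taking $t=\tau$ shows that $\log\{\wh\Lambda_1(\tau)/\wh\Lambda_0(\tau)\}$ has error $O_p(n^{-1/2})$. This proves (c).

\emph{Step 3: a good event.} From now on $nq\ge n^\alpha$, so $K=O(\log n)$, $\epsilon\to0$ and $Km/n=o(\rho)$. Fix $M\ge1$ and put $\omega=1/(1+e^B)$.

On $\{t:F_a(t)\le q/M\}$, \eqref{local} bounds $E\sup|\zeta_a|$ by a constant times $\rho M^{-1/2}$. For $k\ge1$, on $\{t:2^{k-1}q/M<F_a(t)\le2^kq/M\}$, it bounds $E\sup|\zeta_a|/(M\epsilon F_a)$ by a constant times $(2^kM)^{-1/2}$. By Markov's inequality and the Lipschitz property of $\ell$, with probability $1-O(M^{-1/2})-o(1)$,
\begin{equation}\label{band}
|\wh\Lambda_a(t)-\Lambda_a(t)|\le M\epsilon\Lambda_a(t)+\omega\rho\qquad\text{for all }a\text{ and }t .
\end{equation}

Let $\wh G_{az}$ be the left-continuous product-limit estimator for censoring, with failures preceding censorings in ties. Let $\wh W=\prod\wh G_{az}$, the product being over the large cells of both groups. The fraction of outcomes $(\tau,0)$ in a cell is $\wh S_{az}(\tau)\wh G_{az}(\tau)$. The absolute errors of this fraction and of $\wh S_{az}(\tau)$, summed over the large cells, are $O_p(Km^{-1/2})=o_p(1)$. Their targets are bounded away from zero. Hence
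\[
\sum|\log\wh G_{az}(\tau)-\log G^o(\tau|a,z)|=o_p(1),
\]
and $\wh W(\tau)\ge q/2$ with probability tending to one. The rest of the argument is deterministic, on the intersection of this event with $\mathcal E$ and \eqref{band}.

\emph{Step 4: comparison with an arbitrary $D'\succeq D$.} Let $\nu$ have tail $\wh W$, computed from $D$, and mark quantities computed from $D'$ by a prime. We claim that, for every bounded nonincreasing $h\ge0$,
\begin{equation}\label{compare}
\int h(\wh F_1'-\wh F_1)\,d\nu\le0\le\int h(\wh F_0'-\wh F_0)\,d\nu .
\end{equation}

The empirical law of $(X,\Delta)$ in a cell is exactly the law generated by independent failure and censoring times having the two product-limit distributions. Indeed, with $y$ at risk, $d$ failures and $e$ censorings at a given time, the fraction that continues factors as $(1-d/y)\{1-e/(y-d)\}$. So \eqref{dr} applies to empirical laws.

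In a large cell, form $\Gamma$ from the pair $(\wh S'_{az},\wh G_{az})$. Its average over $D$ is $\wh S_{az}$, because the censoring function is the right one for $D$. Its average over $D'$ is $\wh S'_{az}$, because the failure function is the right one for $D'$. Since $\wh W/\wh G_{az}$ is nonincreasing, Lemma \ref{lem:order} gives \eqref{compare} cell by cell. Summing proves the claim, as the cell sizes are the same in $D$ and $D'$.

This argument needs $\wh S'_{az}>0$, which on $\mathcal E$ can fail only in a control cell. If $t_0$ is the first zero, freeze $\wh S'_{az}$ at its left limit from $t_0$ on, and apply the argument to $h\ind_{(0,t_0)}$. On $[t_0,\tau]$ we have $\wh F'_{0z}=1\ge\wh F_{0z}$, so that part of the integral has the required sign too.

\emph{Step 5: conclusion.} Write $\wh\Lambda_a'-\wh\Lambda_a=k_a(\wh F_a'-\wh F_a)$, where
\[
k_a(t)=\int_0^1\dot\ell\{(1-s)\wh F_a(t)+s\wh F_a'(t)\}\,ds
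\]
and $\dot\ell$ is the derivative of $\ell$. Each $k_a$ is nondecreasing with values in $[1,1/\kappa]$. Put $d\mu=d\nu/(k_0k_1)$. Use \eqref{compare} with $h=1/k_0$ for the treated group and $h=1/k_1$ for the control group. This gives
\[
\int\wh\Lambda_1'\,d\mu\le\int\wh\Lambda_1\,d\mu,\qquad\int\wh\Lambda_0'\,d\mu\ge\int\wh\Lambda_0\,d\mu .
\]
The measure $\mu$ has mass at most $1$ and an atom of size at least $\kappa^2q/2$ at $\tau$. Thus $\cI_\mu=\int\Lambda_0\,d\mu\ge\kappa^3q/2$, and $\rho/\cI_\mu\lesssim\epsilon$. By \eqref{band}, for large $n$,
\[
\underline\theta(D')\le\frac{\int\wh\Lambda_1'\,d\mu+\rho}{\int\wh\Lambda_0'\,d\mu}
\le\frac{(1+M\epsilon)\theta\,\cI_\mu+2\rho}{(1-M\epsilon)\cI_\mu-\rho}\le\theta+O(M\epsilon),
\]
uniformly in $D'$. In the other direction, \eqref{band} and $(1-\omega)/\omega=e^B\ge\theta$ give
\[
\wh\theta(D)\ge\underline\theta(D)\ge\inf_t\frac{(1-M\epsilon)\theta\Lambda_0(t)+(1-\omega)\rho}{(1+M\epsilon)\Lambda_0(t)+\omega\rho}\ge\theta\,\frac{1-M\epsilon}{1+M\epsilon}.
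\]
Hence $|\whb-\beta|\lesssim M\epsilon$ with probability $1-O(M^{-1/2})-o(1)$, which is the upper bound in (a). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Coolen-Maturi, T. and Coolen, F. P. A. (2023). A monotonicity property of weighted log-rank tests. \emph{Communications in Statistics -- Theory and Methods} 52, 2402--2416.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B} 34, 187--220.
\item Fang, X. and Li, F. (2026). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.
\item Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.
\item Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. \emph{Biometrika} 52, 203--223.
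\item Luo, J., Rava, D., Bradic, J. and Xu, R. (2023). Doubly robust estimation under possibly misspecified marginal structural Cox model. arXiv:2311.07752.
\item Luo, J. and Xu, R. (2022). Doubly robust inference for hazard ratio under informative censoring with machine learning. arXiv:2206.02296.
\item Magirr, D. and Burman, C.-F. (2019). Modestly weighted logrank tests. \emph{Statistics in Medicine} 38, 3782--3790.
\item Nishikawa, M. and Tango, T. (2003). Counter-intuitive properties of the Kaplan--Meier estimator. \emph{Statistics and Probability Letters} 65, 353--361.
\item Oakes, D. (1993). A note on the Kaplan--Meier estimator. \emph{The American Statistician} 47, 39--40.
\item Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika} 103, 742--745.
\item Pepe, M. S. and Fleming, T. R. (1989). Weighted Kaplan--Meier statistics: a class of distance tests for censored survival data. \emph{Biometrics} 45, 497--507.
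\item Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\item Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. \emph{Biometrics} 56, 779--788.
\item Rotnitzky, A. and Robins, J. M. (2005). Inverse probability weighted estimation in survival analysis. In \emph{Encyclopedia of Biostatistics}. Wiley.
\item Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\end{list}

\end{document}
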